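# Exact Separation Radii for Goodness-of-Fit Testing in Normal Deconvolution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider observations with normal errors of known variance and determine, asymptotically and with the exact constant, the smallest Kolmogorov distance from a given null distribution at which every alternative can be detected. The null density is assumed to be continuous and positive on its interval of support, unimodal up to a constant factor, and to have moments of all orders. The radius is given by an obstacle problem for subharmonic functions and is attained by a test without tuning parameters. Its order is $(\log n)^{-1/2}$ for a Laplace or a normal null, $(\log n)^{-3/4}$ for an exponential null and $\log\log n/\log n$ for a uniform null. If the support is bounded, or if the log-density is polynomially bounded on the whole line, we also obtain the exact $L_2$ radius over Sobolev balls. At a normal null, the integrated square error test misses these radii for every bandwidth sequence tending to zero.

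*Key words:* deconvolution, goodness-of-fit, integrated square error, local minimax testing, obstacle problem, subharmonic function

## 1. Introduction

Suppose that we observe i.i.d. variables $X_i=Z_i+\epsilon_i$, $i=1,\dots,n$, where $Z_i$ has an unknown distribution function $F$ and $\epsilon_i$ is an independent normal error of known variance. After rescaling, $\epsilon_i$ has the standard normal density $\varphi$. We wish to test whether $F$ equals a given $F_0$ with density $f_0$. Write $g_0=f_0*\varphi$ and $\Phi_f(t)=\int e^{itx}f(x)\,dx$.

The usual statistic is the integrated square error $T_n=\int(\hat f_n-K_h*f_0)^2$ of the deconvolution kernel estimator $\hat f_n$ with kernel $K$ and bandwidth $h$. Let $\Phi_K$ be real, symmetric and supported on $[-1,1]$, with $\Phi_K(0)=1$ and $\Phi_K(1-t)\sim At^a$ as $t\searrow0$, where $A>0$, $a\ge0$. For square-integrable $f_0$ with finite variance, Holzmann & Boysen (2006) proved that under the null hypothesis, as $n\to\infty$ and $h\to0$,

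$$\frac{T_n}{e_n}\xrightarrow{\mathcal L}\frac{\chi^2_2}{2},\qquad e_n=\frac1{2\pi n}\int\Phi_K(ht)^2e^{t^2}dt. \tag{1}$$

This calibrates a test, and the limit does not involve $f_0$. The known minimax theory does not involve $f_0$ either. For Sobolev alternatives of smoothness $\beta$ and radius $R$, Butucea (2007) obtained the $L_2$ separation radius

$$R(\log n)^{-\beta/2}, \tag{2}$$

which is attained by a statistic of the same type. Related results are given by Holzmann *et al.* (2007), Butucea *et al.* (2009), Laurent *et al.* (2011) and Schluttenhofer & Johannes (2020). However, the lower bound behind (2) assumes that $f_0$ has tails which are at least polynomial. It therefore does not apply to the normal, exponential or uniform hypothesis.

Some orders of magnitude are known in neighbouring problems. If the distribution of $Z_i$ is known to have bounded support, it can be estimated at resolution $\log\log n/\log n$ (Meister, 2007; Wu & Yang, 2020). The order $(\log n)^{-1/2}$ at a normal law corresponds to the stability bound for Cramér's theorem (Sapogov, 1951; Maloshevskii, 1968). For error-free data, the dependence of the testing rate on the null was studied by Balakrishnan & Wasserman (2019) and Chhor & Carpentier (2021). To our knowledge, the exact radius at a light-tailed null has not been determined in normal deconvolution.

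In this paper, we determine it in the Kolmogorov distance for every null satisfying assumption 1 below, that is, a weak form of unimodality together with finite moments. The alternative is unrestricted. For example, we obtain the following values.

| Null density | Exact radius |
|---|---|
| standard Laplace | $(\pi/2)(\log n)^{-1/2}$ |
| $N(0,\tau^2)$ | $\{\pi/(2\tau^2\gamma\log n)\}^{1/2}$ |
| standard exponential | $(\pi/c_*)(2/e)^{1/2}(\log n)^{-3/4}$ |
| uniform | $(\pi/2)\log\log n/\log n$ |

Here $c_*$ is a universal constant, which we characterize but do not obtain in closed form, and

$$\gamma=(1+\tau^{-2})\frac{\tanh\mu}{\mu}>1,\qquad \sinh\mu=\frac1{\sqrt2\,\tau}. \tag{3}$$

At a normal null, (2) has to be replaced by $R(\gamma\log n)^{-\beta/2}$. Thus, for $\tau=1$, a sample of size $n$ achieves what (2) predicts for a sample of size about $n^{1.75}$.

In section 2, we derive the general formula and show that a single distribution-free test attains it at all these nulls. In section 3, we evaluate the formula, and we use (1) to show that the test based on $T_n$ is not optimal at a normal null.

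## 2. Separation radius asymptotics

We impose the following condition on the null density.

**Assumption 1**

The density $f_0$ is continuous and positive on an open interval $J\ni0$, vanishes outside $J$ and has finite moments of all orders. Further, $f_0(x)\le C_0f_0(sx)$ for some $C_0$ and all $x\in J$, $0\le s\le1$.

After a shift, the last condition holds for every bounded density which is continuous and positive on $J$ and monotone near both ends of $J$. Examples include the densities in the table, the lognormal density and finite normal mixtures.

Let $G$ and $G_0$ be the distribution functions of $X_1$ under $F$ and $F_0$, and let $\hat G_n$ be the empirical distribution function. Set

$$S_n(F)=\sup_{\xi\in\mathbb R}\frac{|\hat G_n(\xi)-G(\xi)|}{d_G(\xi)},\qquad d_G=\Big\{\frac{G(1-G)}n\Big\}^{1/2}+\frac1n .$$

This is a version of the standardized Kolmogorov statistic (Eicker, 1979; Jaeschke, 1979), or of higher criticism (Donoho & Jin, 2004). Its law under $F$ does not depend on $F$. For $0<\alpha<1$, let $s_{n,\alpha}$ be its $(1-\alpha)$-quantile. The *$S_n$-test* rejects if $S_n(F_0)>s_{n,\alpha}$, and it has level $\alpha$.

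Given a distance and a class of alternatives, we say that $\rho_n$ is the *exact separation radius, attained by the $S_n$-test*, if the following statements hold for every $\delta>0$.

(a) The power of the $S_n$-test tends to one, uniformly over the alternatives at distance at least $(1+\delta)\rho_n$ from $F_0$.

(b) There are alternatives $F_n$, at distance at least $(1-\delta)\rho_n$ from $F_0$ for large $n$, such that the total variation distance between the laws of $(X_1,\dots,X_n)$ under $F_n$ and $F_0$ tends to zero.

By (b), no test of level $\alpha$ has limiting power above $\alpha$ against $F_n$.

We write $z=x+iy$ and regard $\varphi$ as an entire function. Put

$$Q=-\log f_0,\qquad b_n(\xi)=\Big\{\frac{g_0(\xi)+1/n}{n}\Big\}^{1/2},\qquad W_n(z)=\sup_{\xi\in\mathbb R}\log\frac{|\varphi(\xi-z)|}{b_n(\xi)} .$$

Call a subharmonic function $v$ on $\mathbb C$ *admissible* if

$$v\le W_n\ \text{ on }\mathbb C,\qquad v\le Q\ \text{ on }J, \tag{4}$$

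and let $V_n$ be the supremum of all admissible functions. Define $M$ and $m$ as follows, the case $J=(-\infty,a)$ being obtained by reflection.

| $J$ | $M(z)$ | $m(x)=\partial_yM(x+i0)$, $x\in J$ |
|---|---|---|
| $\mathbb R$ | $\lvert y\rvert$ | $1$ |
| $(a,\infty)$ | $\Re\sqrt{a-z}$ | $\{4(x-a)\}^{-1/2}$ |
| $(a,b)$ | Green function of $\mathbb C\setminus[a,b]$ with pole at $\infty$ | $\{(x-a)(b-x)\}^{-1/2}$ |

We set $m=\infty$ outside $J$, and $\omega_n=V_n(i)/M(i)$.

**Theorem 1**

*Under assumption 1, the exact separation radius in the distance $\sup_x|F(x)-F_0(x)|$, over the class of all distributions $F$, is*

$$\rho_n=\frac{\pi}{\omega_n}\,\sup_{x\in J}\frac{f_0(x)}{m(x)}, \tag{5}$$

*and it is attained by the $S_n$-test.*

The formula can be read as follows. The sample determines the density of $X_1$ near $\xi$ to within about $b_n(\xi)$. Hence the entire functions $E$ for which $\int E\,dF$ can be estimated are essentially those with $\log|E|\le W_n$. The second constraint in (4) keeps $E$ of moderate size under $F_0$. Then $\omega_nm(x)$ is the highest frequency at which such a function can oscillate near $x$. A least favourable alternative is locally close to a lattice distribution with mesh $2\pi/(\omega_nm(x))$, and (5) is half of its largest jump.

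The proof has three steps. First we describe $V_n$ near the real axis. Secondly, we convert $V_n$ into entire test functions by Hörmander's theorem, as is done for weighted Bergman kernels (cf. Berman, 2009). Since $V_n/2$ is also subharmonic, some of these functions can be taken to be squares, and this is why no tail condition on $F$ is needed. Thirdly, we obtain undetectable alternatives from the Hahn–Banach theorem, in the spirit of Donoho & Liu (1991) and Polyanskiy & Wu (2019). For standard facts from potential theory we refer to Ransford (1995).

*Proof of theorem 1*

Write $L=\log n$. All statements are for large $n$. Positive constants $c,C$ may depend on $f_0$ and on fixed parameters such as $\delta$, but not on $n$ or $F$. The symbol $O(L^{-\infty})$ means $O(L^{-k})$ for every $k$.

By assumption 1, $f_0$ is bounded, so that $Q\ge-C$. It also decreases faster than any power, because $f_0(x)$ is at most $C_0$ times the mean of $f_0$ between $x/2$ and $x$. Further, for $0<\delta<1/2$ there is $r_0>0$ such that

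$$x'\in J\ \text{ and }\ Q(x')\le Q(x)+C\qquad\text{whenever }x\in J,\ |x'-(1-\delta)x|\le r_0 . \tag{6}$$

Indeed, if $[-r,r]\subset J$ and $r_0=\delta r/4$, then $x'$ lies in $[-r,r]$ or between $0$ and $x$. As all moments are finite, we can choose $N=n^{o(1)}$ with $N\ge L$ and $P_{F_0}(|X_1|>N)\le n^{-4}$.

For an upper half-disc with centre $x_0\in\mathbb R$ and radius $r$, let $\mathcal Pu$ be the harmonic function with boundary values $u$ on the semicircle and $0$ on the diameter. For the unit half-disc,

$$\mathcal Pu(z)=\frac{2y}{\pi}\int_0^\pi\frac{(1-|z|^2)\sin\theta}{|z-e^{i\theta}|^2|z-e^{-i\theta}|^2}\,u(e^{i\theta})\,d\theta. \tag{7}$$

Hence, if a subharmonic $v$ is at most $A$ on the diameter and at most $A+A'$ on the closed disc, where $A'\ge0$, then

$$v(z)\le A+CA'|y|/r,\qquad |z-x_0|\le r/2. \tag{8}$$

**Lemma 1**

*We have $W_n(z)=w_n(x)+y^2/2$, where*

(i) $L/2-C\le w_n(x)\le\min\{L,\ L/2+C(1+x^2)\}$;

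(ii) *$w_n(sx)\le w_n(x)+C$ for $0\le s\le1$, and $w_n$ and $\log b_n$ are $\sqrt L$-Lipschitz;*

(iii) *for every $\xi$ there is $x$ with $|x-\xi|\le\sqrt L$ and $e^{w_n(x)}=\varphi(\xi-x)/b_n(\xi)$.*

*Proof.* With $B_n=-\log b_n$ we have $w_n(x)=\sup_\xi\{B_n(\xi)-(\xi-x)^2/2\}-\log\sqrt{2\pi}$. Jensen's inequality gives $-\log g_0(\xi)\le\xi^2/2+C(1+|\xi|)$. Hence

$$L/2-C\le B_n(\xi)\le\min\{L,\ L/2+\xi^2/3+C\}, \tag{9}$$

which yields (i).

The function $e^{\xi^2/2}(g_0(\xi)+1/n)$ is log-convex, so that $B_n''\le1/2$. Thus $B_n(\xi-2B_n'(\xi))\le B_n(\xi)-B_n'(\xi)^2$, and (9) implies $|B_n'|\le\sqrt L$. This proves the Lipschitz bounds. By concavity, the supremum defining $w_n(x)$ is attained at $\xi$ when $x=\xi-B_n'(\xi)$, which proves (iii).

The density $f_0$ is comparable to the unimodal function $\sup_{s\ge1}f_0(sx)$, and convolution with $\varphi$ preserves unimodality (Ibragimov, 1956). Therefore

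$$g_0(\xi)\le Cg_0(s\xi),\qquad 0\le s\le1, \tag{10}$$

and $B_n(s\xi)\le B_n(\xi)+C$. Let $x>0$, say. In the supremum defining $w_n(sx)$, a term with $\xi\ge0$ is at most $w_n(x)+C$, as is seen by replacing $\xi$ by $\xi+(1-s)x$. A term with $\xi<0$ is at most $L/2+C$ by (9). This completes the proof of (ii). $\square$

By (8) and the continuity of $Q$ and $W_n$, the upper semicontinuous regularization of $V_n$ is admissible. Hence $V_n$ is itself admissible. Clearly $V_n(\bar z)=V_n(z)$.

**Lemma 2**

(i) *$V_n\ge\sqrt L|y|-C$ on $\mathbb C$, and $c\sqrt L\le\omega_n\le CL/\log L$.*

(ii) *Let $x_0\in\mathbb R$. If $\kappa<m(x_0)$, then $V_n\ge\kappa\omega_n|y|-C$ on a fixed complex neighbourhood of $x_0$. If $\kappa>m(x_0)$, then $V_n\le\kappa\omega_n|y|+C$ on such a neighbourhood.*

(iii) *$V_n\ge c\,\omega_n|y|/(1+x^2)-C$ for $|x|\le2L^{1/20}$, $|y|\le1$.*

(iv) *If $J=\mathbb R$ and $Q$ is polynomially bounded, there is $0<a<1$ such that $V_n\ge(1-o(1))\omega_n|y|-C$ for $|x|\le L^a$, $|y|\le1$.*

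*Proof.* The function $\sqrt L|y|-C$ is admissible, which gives the lower bounds in (i). Let $\Gamma$ be the Green function of the complement of an interval $[-r,r]\subset J$. We have $V_n\le C$ on this interval and $V_n\le3L/2$ on $|z|=\sqrt L$. By the maximum principle,

$$V_n\le C+(3+o(1))\,\Gamma L/\log L,\qquad |z|\le\sqrt L .$$

This completes the proof of (i). It also shows that $V_n\le0.4L<\inf W_n$ on $|z|\le L^{1/10}$. Poisson modification in a subdisc disjoint from $J$ therefore preserves admissibility, and $V_n$ is harmonic on $\{|z|<L^{1/10}\}\setminus\bar J$.

Put $H_n=V_n+C\ge0$. The map $z\mapsto z/(1+z^2L^{-1/5})$ sends the upper half of this disc onto the upper half-plane. Harnack's inequality there gives (iii).

Next, $H_n(i)/\omega_n\to M(i)$. By the Poisson representation of positive harmonic functions, $H_n/\omega_n$ is bounded in $L_1$ on compact sets. Being subharmonic, it is then uniformly bounded on compact sets. Any subsequential limit on $\mathbb C\setminus\bar J$ is non-negative, symmetric, harmonic and bounded near the end points of $J$, and by (8) it has boundary values zero on $J$. Mapping conformally to a half-plane or to the exterior of a disc, we see that such a function is a multiple of $M$. Hence $H_n/\omega_n\to M$ on $\mathbb C\setminus\bar J$.

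On a half-disc we have

$$\mathcal PH_n\le H_n\le\mathcal PH_n+\sup_{\text{diameter}}H_n. \tag{11}$$

If the half-disc is fixed, (7) shows that $\mathcal PH_n/(\omega_ny)\to\mathcal PM/y$ uniformly on the concentric half-disc of half the radius. For $\kappa<\kappa'<m(x_0)$, choose the half-disc at $x_0$ so small that $M\ge\kappa'y$ on it. Then $\mathcal PM\ge\kappa'y$, and the first part of (ii) follows. In the second part $x_0\in J$, so the last term of (11) is bounded for a small half-disc, and the same argument applies.

For (iv), use (11) with centre $0$ and radius $L^{2a}$, where $a<1/20$ is so small that the last term is $o(\sqrt L)$. By (7), $\mathcal PH_n/y$ is constant up to a factor $1+o(1)$ on $|z|\le2L^a$. Evaluation at $z=i$ shows that the constant is $(1+o(1))\omega_n$. $\square$

In the second step we study the distributions which the test may fail to reject. Bernstein's inequality at the quantiles $G^{-1}(j/n)$, together with monotonicity, shows that $P_F(S_n(F)>L^2)\to0$. This probability does not depend on $F$. In particular, $s_{n,\alpha}\le L^2$.

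If both $S_n(F)\le L^2$ and $S_n(F_0)\le L^2$, then $D=|G-G_0|$ satisfies $D\le2L^2d_{G_0}+L^2(D/n)^{1/2}$. Hence $F$ belongs to

$$\mathcal F_n=\{F:\ |G-G_0|\le2L^4d_{G_0}\text{ on }\mathbb R\}.$$

Consequently, the power tends to one uniformly over $F\notin\mathcal F_n$.

For $F\in\mathcal F_n$, let $\tilde F$ be the law of $Z_11\{|Z_1|\le N\}$ and let $\tilde G$ correspond to $\tilde F$. Since $P(|Z_1|>t)\le2P(|X_1|>t)$, we have

$$P_F(|Z_1|>N)\le CL^4/n,\qquad P_F(|Z_1|>t)\le2P_{F_0}(|X_1|>t)+CL^4n^{-1/2}. \tag{12}$$

As $N=n^{o(1)}$, each moment of $\tilde F$ is bounded uniformly in $n$ and $F\in\mathcal F_n$.

**Lemma 3**

*Fix $A>0$ and $0<\delta<1$. Uniformly over $F\in\mathcal F_n$ and over entire functions with $|E(z)|\le(L+|z|)^Ae^{(1-\delta)W_n(z)}$,*

$$\Big|\int E\,d(\tilde F-F_0)\Big|\le n^{-\delta/2+o(1)}.$$

*Proof.* Put $u(\xi)=\int E(\xi+iy)\varphi(y)\,dy$. The mean value property gives $u*\varphi=E$. By Cauchy's theorem, for every real $x$,

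$$u(\xi)=(2\pi)^{-1/2}\int E(x+iy)\,e^{(x+iy-\xi)^2/2}\,dy .$$

Differentiate with respect to $\xi$, and then choose $x$ as in lemma 1(iii). Since $e^{-\delta W_n}\le Cn^{-\delta/2}e^{-\delta y^2/2}$, we get

$$|u'(\xi)|\le Cn^{-\delta/2}(L+|\xi|)^{A+1}/b_n(\xi).$$

The integral in the lemma equals $-\int u'(\tilde G-G_0)\,d\xi$. By (10), $G_0(1-G_0)\le CNg_0+n^{-4}$. Together with (12), this gives $|\tilde G-G_0|\le n^{o(1)}b_n$. Thus the range $|\xi|\le2N$ contributes at most $n^{-\delta/2+o(1)}$.

On the remaining range we use $1/b_n\le n$. There the integral of $(L+|\xi|)^{A+1}|\tilde G-G_0|$ is $O(n^{-2})$, by the normal tail bound for $\tilde G$ and the Cauchy–Schwarz inequality for $G_0$. $\square$

**Lemma 4**

*Fix $0<y_0<1$ and $0<\delta<1/4$. Let $\vartheta$ be smooth and supported in $[-L,L]$, and let $\Omega\ge L^{1/4}$ satisfy*

$$V_n(sx+iy)\ge\Omega|y|-C\qquad\text{for }x\in\operatorname{supp}\vartheta,\ \ 1-y_0\le s\le1,\ \ |y|\le y_0 . \tag{13}$$

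*If $\chi$ is entire and $|\chi(z)|\le Ce^{(1-4\delta)\Omega|y|}$, then*

$$\int\vartheta\chi\,d(F-F_0)=O(L^{-\infty}).$$

*This holds uniformly in $F\in\mathcal F_n$, $\Omega$, $\chi$ and $\vartheta$, provided that each derivative of $\vartheta$, including $\vartheta$ itself, is uniformly bounded.*

*Proof.* We may assume that $\delta\le y_0$. Let $v(z)$ be the average of $(1-\delta)V_n((1-\delta)\zeta)$ over $|\zeta-z|\le1/L$ with respect to a smooth radial mollifier. Then $v$ is smooth, symmetric and subharmonic, and

$$v(z)\ge(1-\delta)V_n((1-\delta)z)\ge-C,\qquad|\nabla v|\le CL(L+y^2). \tag{14}$$

Moreover,

$$v\le(1-\delta)W_n+C\ \text{ on }\mathbb C,\qquad v\le(1-\delta)Q+C\ \text{ on }J. \tag{15}$$

The first bound in (15) follows from lemma 1(ii). The second follows from (6) and from (8), applied to $V_n$ with centre $(1-\delta)x$, radius $r_0$ and $A'=2L$.

We use theorem 4.4.2 of Hörmander (1990). It states that if $p$ is subharmonic, $a\in\mathbb R$ and $\int|\psi|^2e^{-2p}<\infty$, then $\bar\partial u=\psi$ has a solution with

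$$\int_{\mathbb C}|u|^2e^{-2p}(1+|z-a|^2)^{-2}\le\int_{\mathbb C}|\psi|^2e^{-2p}.$$

Let $p=v/2$ or $p=(1-\delta)v$, and let $\psi$ be smooth with compact support of area $O(L)$. On the disc $D_z$ with centre $z$ and radius $r=1/\{L(L+y^2)\}$, the oscillation of $p$ is bounded by (14). The Cauchy–Pompeiu formula gives $|u(z)|\le Cr^{-1}\|u\|_{L_2(D_z)}+Cr\sup_{D_z}|\psi|$. Hence

$$|u(z)|\le(L+|z-a|)^Ce^{p(z)}\sup|\psi e^{-p}|. \tag{16}$$

We first show that $\tilde F$ inherits the integrability of $F_0$. For $a\in\mathbb R$, let $\Theta$ be a smooth cut-off which equals one for $|z-a|\le L^{-2}$, vanishes for $|z-a|\ge2L^{-2}$ and has gradient $O(L^2)$. Solve $\bar\partial u=e^{v(a)/2}\bar\partial\Theta/(z-a)$ with $p=v/2$. Then $E_a=e^{v(a)/2}\Theta-(z-a)u$ is entire, and

$$E_a(a)=e^{v(a)/2},\qquad|E_a(z)|\le(L+|z-a|)^Ce^{v(z)/2}.$$

The entire function $E_a(z)\overline{E_a(\bar z)}$ equals $|E_a|^2$ on $\mathbb R$. By (15), lemma 3 applies to it after division by $(L+|a|)^C$. Also $e^vf_0\le Cf_0^\delta$, which decreases faster than any power. Therefore

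$$\int|E_a|^2d\tilde F\le(L+|a|)^C.$$

By Cauchy's estimate for $E_a'$, we have $|E_a|^2\ge ce^v$ on an interval of length $L^{-C}$ around $a$. Summing over such intervals gives $\int_{[j,j+1]}e^vd\tilde F\le(L+|j|)^C$ for every integer $j$. By Hölder's inequality,

$$\int_{[j,j+1]}e^{(1-\delta)v}d\tilde F\le(L+|j|)^C\tilde F([j,j+1])^\delta .$$

As the moments of $\tilde F$ are bounded, for every $A$ there is $A'$ such that

$$\int(L+|x|)^Ae^{(1-\delta)v}\,d(\tilde F+F_0)\le L^{A'}. \tag{17}$$

Now fix an integer $k$ and put

$$\tilde\vartheta(z)=\eta_0(y)\sum_{j=0}^k\vartheta^{(j)}(x)\frac{(iy)^j}{j!}, \tag{18}$$

where the smooth function $\eta_0$ equals one near $0$ and is supported in $[-y_0,y_0]$. Then $|\bar\partial\tilde\vartheta|\le C_k|y|^k$. Take $\psi=\chi\bar\partial\tilde\vartheta$, $p=(1-\delta)v$ and $a=0$. By (13) and (14), $p\ge(1-3\delta)\Omega|y|-C$ on the support of $\tilde\vartheta$. Hence $|\chi\tilde\vartheta|\le C_ke^p$ and

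$$|\psi e^{-p}|\le C_k|y|^ke^{-\delta\Omega|y|}\le C_kL^{-k/4}.$$

Let $u$ be the solution satisfying (16). Lemma 3 applies to the entire function $E=\chi\tilde\vartheta-u$. By (16) and (17),

$$\int|u|\,d(\tilde F+F_0)\le C_kL^{A'-k/4},$$

where $A'$ does not depend on $k$. Since $\vartheta\chi=E+u$ on $\mathbb R$ and $k$ is arbitrary, the assertion holds for $\tilde F$. By (12) it holds for $F$. $\square$

In the third step we show that an oscillation above the frequency $\omega_nm(x_0)$ can be hidden by a very small correction.

**Lemma 5**

*Let $x_0\in J$ and $\kappa>m(x_0)$. There is a bounded open interval $I\ni x_0$ with $\bar I\subset J$ and the following property. Let $\vartheta\in C_c^\infty(I)$ be real, let $P$ be a real trigonometric polynomial without constant term, and put $u_n(x)=\vartheta(x)P(\kappa\omega_nx)$. For each integer $l\ge0$ there are smooth real functions $r_n$ with*

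$$|r_n^{(j)}|\le L^{-2}f_0\quad(0\le j\le l),\qquad\int(u_n+r_n)=0,$$

*such that $\Delta_n=(u_n+r_n)*\varphi$ satisfies*

$$\int|\Delta_n|=o(n^{-1/2}),\qquad\int\min\{|\Delta_n|,\Delta_n^2/g_0\}=o(n^{-1}). \tag{19}$$

*Proof.* By lemma 2(ii), we can choose $I$, $y_0$, a small $\delta>0$ and $\kappa'<\kappa$ such that

$$(1-\delta)^{-1}V_n\big(z/(1-\delta)\big)\le\kappa'\omega_n|y|+C,\qquad x\in I,\ |y|\le y_0. \tag{20}$$

Put $A=(l+1)(l+4)+3$. In the Banach space $C_0(\mathbb R)$, let $\mathcal C$ be the absolutely convex hull of the functions $L^{-A}f_0(x)\varphi(\cdot-(1-\delta)x)$, $x\in J$. Let $\mathcal B$ be the set of functions bounded in modulus by $n^{-\delta/2}b_n$. We claim that $u_n*\varphi$ lies in the closure of $\mathcal C+\mathcal B$.

By the Hahn–Banach theorem, it suffices to show that $|\int u_nE|\le1$ whenever $E=\varphi*\lambda$, where $\lambda$ is a finite signed measure with

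$$L^{-A}\sup_{x\in J}f_0(x)|E((1-\delta)x)|+n^{-\delta/2}\int b_n\,d|\lambda|\le1 .$$

Such an $E$ is entire, and $\log|E|\le W_n+\delta L/2$. By lemma 1(i) and (ii), the function

$$(1-\delta)\{\log|E((1-\delta)z)|-A\log L\}-C$$

is admissible, and hence at most $V_n$. By (20), $|E(z)|\le CL^Ae^{\kappa'\omega_n|y|}$ for $x\in I$, $|y|\le y_0$. For $t\ge\kappa\omega_n$, Stokes' formula with the extension (18) yields

$$\Big|\int\vartheta Ee^{itx}dx\Big|=2\Big|\int_{y>0}\bar\partial\tilde\vartheta\,Ee^{itz}\,dx\,dy\Big|\le C_kL^A\int_0^\infty y^ke^{-(\kappa-\kappa')\omega_ny}dy .$$

For $k>2A$ this tends to zero, uniformly in $\lambda$. Negative $t$ are treated by conjugation, and the claim follows.

Since $b_n\ge1/n$, the set $\mathcal B$ is a neighbourhood of zero, so $u_n*\varphi\in\mathcal C+2\mathcal B$. Thus there is a signed measure $\sigma_n$, with finitely many masses $c_jL^{-A}f_0(x_j)$ at points $(1-\delta)x_j$, where $\sum|c_j|\le1$, such that

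$$|(u_n+\sigma_n)*\varphi|\le2n^{-\delta/2}b_n.$$

Let $\eta_n$ be a smooth mollifier of width $L^{-l-4}$ and put

$$r_n^0=(u_n*\eta_n-u_n)+\sigma_n*\eta_n .$$

The derivatives of order at most $l$ of both terms are bounded by $CL^{-3}f_0$. For the first term this follows from $\omega_n\le L$, and for the second from (6).

By the Lipschitz bound for $\log b_n$, the function $\Delta_n^0=(u_n+r_n^0)*\varphi$ satisfies $|\Delta_n^0|\le C\min\{n^{-\delta/2}b_n,g_0\}$. Splitting the integral at $|\xi|=N$ gives $\int|\Delta_n^0|\le n^{-(1+\delta)/2+o(1)}$. Define $r_n$ by subtracting from $r_n^0$ a fixed smooth density with compact support in $J$, multiplied by $\int\Delta_n^0$. Then $r_n$ has the stated properties. Since $g_0\le\sqrt n\,b_n$,

$$|\Delta_n|\le\min\{n^{-\delta/2+o(1)}b_n,\ Cg_0\}.$$

The first relation in (19) follows as before. Considering the cases $g_0\ge1/n$ and $g_0<1/n$, we see that the second integrand in (19) is at most $n^{-1-\delta/2+o(1)}$. The range $|\xi|>N$ contributes $O(n^{-4})$, and the lemma is proved. $\square$

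*Proof of theorem 1 continued*

For (a), we must show that $\sup|F-F_0|\le(1+o(1))\rho_n$ uniformly over $\mathcal F_n$. Beurling's construction (cf. Vaaler, 1985) gives, for $t>0$ and $\xi\in\mathbb R$, entire functions $\chi_\pm$ with $|\chi_\pm(z)|\le Ce^{t|y|}$ such that on $\mathbb R$

$$\chi_-\le1_{(-\infty,\xi]}\le\chi_+,\qquad\int|\chi_\pm-1_{(-\infty,\xi]}|\,dx=\pi/t .$$

Fix $r>0$ and let $|\xi|\le L^{1/20}$. Let $0\le\vartheta\le1$ be a smooth cut-off which equals one on $[\xi-r,\xi+r]$ and is supported in $[\xi-2r,\xi+2r]$.

By lemma 2(i), lemma 4 always applies with $\Omega=\sqrt L$ and $\chi=1$. Apply it to a cut-off supported in $[-L,L]$ and equal to one on $[1-L,L-1]$, and also to the product of this cut-off with the smooth function $(1-\vartheta)1_{(-\infty,\xi]}$. Since $F_0$ has all moments, we obtain

$$\int_{(-\infty,\xi]}(1-\vartheta)\,d(F-F_0)=O(L^{-\infty}).$$

If $\vartheta$ and $\Omega$ satisfy (13), we bound $\vartheta1_{(-\infty,\xi]}$ by $\vartheta\chi_\pm$ with $t=(1-4\delta)\Omega$. Lemma 4 then gives

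$$|F(\xi)-F_0(\xi)|\le\frac{\pi}{(1-4\delta)\Omega}\sup_{|x-\xi|\le2r}f_0(x)+O(L^{-\infty}). \tag{21}$$

We use (21) on three ranges. For $\xi$ near a fixed $x_0$ and small $r$, lemma 2(ii) allows $\Omega=\kappa\omega_n$ for any $\kappa<m(x_0)$. By compactness, $|F-F_0|\le(1+o(1))\rho_n$ on each fixed interval $[-A,A]$.

For $A\le|\xi|\le L^{1/20}$, take $r=1$ and $\Omega=c\omega_n/(1+\xi^2)$, which lemma 2(iii) allows. As $x^2f_0(x)\to0$, the right side of (21) is at most $\rho_n/2$ if $A$ is large.

For $|\xi|>L^{1/20}$, monotonicity and the moment condition give the bound $\rho_n/2+O(L^{-\infty})$. This proves (a).

For (b), choose $x_0\in J$, $\kappa>m(x_0)$ and $\vartheta$ as in lemma 5, with $0\le\vartheta\le(1-\delta)f_0$ and $\vartheta(x_0)\ge(1-2\delta)f_0(x_0)$. Let

$$P(\theta)=2\sum_{j=1}^k(1-j/k)\cos j\theta\ge-1,\qquad P_1(\theta)=2\sum_{j=1}^k(1-j/k)\frac{\sin j\theta}{j}.$$

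Then $f_n=f_0+u_n+r_n$ is a density. The squared Hellinger distance between $f_n*\varphi$ and $g_0$ is at most the second integral in (19), and hence is $o(1/n)$. Thus the total variation distance between the two laws of the sample tends to zero.

Integration by parts gives

$$F_n(x)-F_0(x)=\frac{\vartheta(x)P_1(\kappa\omega_nx)}{\kappa\omega_n}+o(\omega_n^{-1}).$$

The function $P_1$ is a Fejér mean of $\pi-\theta$, $0<\theta<2\pi$, so $\max P_1\to\pi$ as $k\to\infty$. For large fixed $k$, therefore,

$$\sup|F_n-F_0|\ge(1-3\delta)\frac{\pi f_0(x_0)}{\kappa\omega_n}.$$

Since $x_0\in J$, $\kappa>m(x_0)$ and $\delta$ are arbitrary, (b) follows. $\square$

*Remark 1.* The proof also yields confidence sets which are optimal at every $F_0$ satisfying assumption 1, without knowledge of its support or tails. The set $\{F:S_n(F)\le s_{n,\alpha}\}$ has coverage at least $1-\alpha$ for all $F$ and $n$. Under $F_0$, with probability tending to one, it is contained in $\mathcal F_n$, and so lies within distance $(1+o(1))\rho_n$ of $F_0$. Conversely, by (b), any confidence set with this coverage contains a distribution at distance at least $(1-\delta)\rho_n$ from $F_0$, with probability at least $1-\alpha-o(1)$ under $F_0$.

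The same lemmas give the local version of (2). For $\beta,R>0$, let $\mathcal S(\beta,R)$ be the class of densities $f$ with

$$\frac1{2\pi}\int|t|^{2\beta}|\Phi_f(t)-\Phi_{f_0}(t)|^2dt\le R^2 .$$

**Theorem 2**

*Let assumption 1 hold. Suppose either that $J=\mathbb R$ and $Q$ is polynomially bounded, in which case put $\Omega_n=\omega_n$, or that $J$ is bounded, in which case put $\Omega_n=2\omega_n/|J|$. Then the exact separation radius in the distance $\|f-f_0\|_2$ over $\mathcal S(\beta,R)$ is $R\,\Omega_n^{-\beta}$, and it is attained by the $S_n$-test.*

*Proof of theorem 2.* If $J=\mathbb R$, let $\vartheta$ be a cut-off which equals one on $[-L^a/2,L^a/2]$ and is supported in $[-L^a,L^a]$, and use lemma 2(iv). If $J$ is bounded, let $\vartheta$ be a fixed cut-off equal to one on $\bar J$. Since $m\ge2/|J|$, we can then use lemma 2(ii) and a finite partition of unity. In both cases lemma 4 gives

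$$\int\vartheta(x)e^{itx}d(F-F_0)=O(L^{-\infty}),\qquad|t|\le(1-\delta)\Omega_n,\ F\in\mathcal F_n .$$

Taking $t=0$ shows that $\int(1-\vartheta)\,d(F+F_0)=O(L^{-\infty})$, so the factor $\vartheta$ may be dropped. If moreover $f\in\mathcal S(\beta,R)$, Parseval's equation yields

$$\|f-f_0\|_2^2\le R^2\{(1-\delta)\Omega_n\}^{-2\beta}+O(L^{-\infty}).$$

This proves (a).

For (b), let $x_0$ minimize $m$, so that $\Omega_n=m(x_0)\omega_n$. Apply lemma 5 with $\kappa>m(x_0)$, $P=\cos$, $\|\vartheta\|_2^2=2$ and $l>\beta$. Put

$$f_n=f_0+(1-\delta)R(\kappa\omega_n)^{-\beta}(u_n+r_n).$$

The $L_2$ norm of $u_n+r_n$ tends to one, and its Sobolev seminorm is $(1+o(1))(\kappa\omega_n)^\beta$. Hence $f_n$ is a density in $\mathcal S(\beta,R)$, at distance $(1-\delta+o(1))R(\kappa\omega_n)^{-\beta}$ from $f_0$. By (19) it is undetectable, as in theorem 1. $\square$

*Remark 2.* The alternatives in both lower bounds satisfy $f_n\le Cf_0$, with $C$ independent of $n$. Hence knowing that the alternative has the same support as the null would not reduce the radius.

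## 3. Explicit radii and the integrated square error test

We now evaluate $\omega_n$. For a bounded function $B$, write

$$W^B(z)=\sup_{\xi\in\mathbb R}\{B(\xi)-\Re(z-\xi)^2/2\}.$$

Let $B_*(\xi)=1/2+\min\{\xi^21_{\{\xi<0\}}/4,\ 1/2\}$. Let $V_*$ be the largest subharmonic function with $V_*\le W^{B_*}$ on $\mathbb C$ and $V_*\le0$ on $(0,\infty)$, and put

$$c_*=\lim_{x\searrow0}V_*(-x)/\sqrt x .$$

The proof below shows that this limit exists and lies in $(0,\infty)$.

**Theorem 3**

*Let assumption 1 hold, and let $L=\log n$. In (i)–(iii), $J=\mathbb R$ and the condition on $Q$ refers to $|x|\to\infty$.*

(i) *If $Q(x)=o(x^2)$, then $\omega_n\sim\sqrt L$.*

(ii) *If $Q(x)\sim x^2/(2\tau^2)$, then $\omega_n\sim\sqrt{\gamma L}$, with $\gamma$ as in (3).*

(iii) *If $Q(x)\sim|x/\tau|^\nu$ with $\nu>2$, then*

$$\omega_n\sim\frac{\nu}{(\nu-1)\tau I_\nu^{1/\nu}}\Big\{\frac{\nu L}{(\nu-2)\log L}\Big\}^{1-1/\nu},\qquad I_\nu=\int_0^1\frac{s^{\nu-1}ds}{\sqrt{1-s^2}}.$$

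(iv) *If $J$ is bounded, then $\omega_n\sim L/\log L$.*

(v) *If $J=(a,\infty)$ and $Q(x)=o(x^2)$ as $x\to\infty$, then $\omega_n\sim c_*L^{3/4}$.*

*Proof of theorem 3.* We use the following comparison, which is immediate from the definition. If both obstacles of one problem are at most $1+\delta$ times those of another, plus a constant, then the same inequality holds between the two largest subharmonic minorants.

First consider (ii). Here $-\log g_0(\xi)\sim\xi^2/\{2(1+\tau^2)\}$. Hence $B_n(\sqrt L\xi)/L$ converges uniformly to

$$B(\xi)=\frac12+\min\Big\{\frac{\xi^2}{4(1+\tau^2)},\ \frac12\Big\}.$$

It follows that $W_n(\sqrt Lz)/\{LW^B(z)\}\to1$ uniformly on $\mathbb C$. With $q=1/(1+2\tau^2)$, direct maximization gives

$$W^B(z)\le\frac{1+qx^2+y^2}2,\quad\text{with equality if }x^2\le x_1^2=\frac{(1+2\tau^2)^2}{2(1+\tau^2)}. \tag{22}$$

We determine the largest subharmonic $V$ with $V\le W^B$ on $\mathbb C$ and $V\le x^2/(2\tau^2)$ on $\mathbb R$. The construction is suggested by the classical fact that a uniform ellipse and a semicircle law on its focal segment have the same exterior potential. Define $\mu,p,\ell>0$ by

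$$\tanh^2\mu=\frac{1-q\tau^2}{1+\tau^2},\qquad p=(1+\tau^{-2})\tanh\mu,\qquad\ell^2=\frac1{p\mu}. \tag{23}$$

Then $\tanh^2\mu=q$, so $\mu$ is the number in (3). On the solid ellipse $z=\ell\cosh\zeta$, $0\le\Re\zeta\le\mu$, put

$$V(z)=\Re\Big\{\frac{z^2}{2\tau^2}+\frac{2\zeta-\sinh2\zeta}{4\mu}\Big\},$$

and put $V=W^B$ outside. The squared major semi-axis is $\ell^2\cosh^2\mu=x_1^2\tanh(\mu)/\mu<x_1^2$. Thus equality holds in (22) in a neighbourhood of the ellipse.

Inside the ellipse, $V$ is harmonic off $[-\ell,\ell]$ and

$$V_x-iV_y=z/\tau^2-p\ell\sinh\zeta .$$

By (23), this equals $qx-iy$ when $\Re\zeta=\mu$. At $\zeta=\mu+i\pi/2$ we find $V=(1+y^2)/2$. Hence $V$ and $W^B$ agree, together with their gradients, on the boundary of the ellipse. On $[-\ell,\ell]$ we have $V=x^2/(2\tau^2)$ and $V_y(x+i0)=p(\ell^2-x^2)^{1/2}\ge0$. Since $W^B$ is subharmonic, so is $V$.

In the upper half of the ellipse, $\partial_y(W^B-V)=y-V_y$ is harmonic. It vanishes on the arc and is non-positive on the axis, so it is non-positive throughout. Integrating in $y$ up to the arc gives $V\le W^B$. On the real axis inside the ellipse, $V\le x^2/(2\tau^2)$ because $2\zeta\le\sinh2\zeta$ for $\zeta\ge0$. This persists outside the ellipse by (22), since $q<\tau^{-2}$.

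Thus $V$ satisfies both constraints, with equality on $[-\ell,\ell]$ and outside the ellipse. By the maximum principle it is the largest such function. As $V_y(+i0)=p\ell=(p/\mu)^{1/2}=\sqrt\gamma$, comparison gives $V_n(i)\sim LV(i/\sqrt L)\sim\sqrt{\gamma L}$.

In case (i), $f_0$ is bounded below by a multiple of the $N(0,\tau^2)$ density for every $\tau$. By comparison, $\limsup\omega_n^2/L\le\gamma$, and $\gamma\to1$ as $\tau\to\infty$. The lower bound follows from lemma 2(i).

For (iii), let $\Gamma_r$ be the Green function of $\mathbb C\setminus[-r,r]$. We use the potential of the Ullman distribution (cf. Saff & Totik, 1997), in the form

$$U_n(z)=k_n\int_0^1\nu s^{\nu-1}\Gamma_{sa_n}(z)\,ds,\qquad k_n=\frac{\nu L}{(\nu-2)\log L},\quad a_n=\tau(k_nI_\nu)^{1/\nu}.$$

Since $\Gamma_r(x)=\operatorname{arccosh}(|x|/r)$ for $|x|\ge r$, integration by parts shows that $U_n\le|x/\tau|^\nu$ on $\mathbb R$, with equality on $[-a_n,a_n]$. The function $U_n$ is harmonic off this interval, and

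$$U_n(z)=k_n\{\log^+(|z|/a_n)+O(1)\},\qquad k_n\log(\sqrt L/a_n)\sim L/2. \tag{24}$$

On the circle $|z|=\sqrt L/\log L$, both $U_n$ and $W_n$ are $(1+o(1))L/2$, by (24) and lemma 1(i). The maximum principle gives $V_n(i)\le(1+\delta)U_n(i)+C$.

Conversely, consider

$$v(z)=(1-\delta)U_n\big(\sqrt L\sin(z/\sqrt L)\big)-C . \tag{25}$$

This function is subharmonic and at most $Q$ on $\mathbb R$. By (24), it is at most $(1-\delta+o(1))L/2+k_n|y|/\sqrt L$, and therefore at most $W_n$. Thus $V_n(i)\ge v(i)$. Finally, $\Gamma_r(iy)=\operatorname{arcsinh}(y/r)$ for $y>0$, so $U_n(iy)\sim\nu k_n/\{(\nu-1)a_n\}$ as $n\to\infty$ and $y\to1$. This proves (iii).

The proof of (iv) is the same. For the lower bound, use (25) with $U_n=ML/\log L$. For the upper bound, replace $M$ by the Green function of the complement of a compact subinterval of $J$, and afterwards let this subinterval increase to $J$.

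It remains to prove (v). We have $V_*\ge|y|$. The maximum principle in a disc slit along the positive axis gives $V_*(z)\le C\Re\sqrt{-z}$ near $0$. Hence $V_*<1/4<\inf W^{B_*}$ on a disc $|z|\le2r$, and $V_*$ is harmonic there off the slit. In the variable $\sqrt{-z}$, formula (7) shows that $V_*(z)\sim c_*\Re\sqrt{-z}$ as $z\to0$, with $0<c_*<\infty$.

Since $-\log g_0(\xi)=\xi^21_{\{\xi<0\}}/2+o(\xi^2)$, we have $W_n(a'+\sqrt Lz)/\{LW^{B_*}(z)\}\to1$ uniformly, for every fixed real $a'$. Comparison gives

$$V_n(z)\ge(1-\delta)LV_*\big((z-a)/\sqrt L\big)-C,$$

and hence $\liminf\omega_nL^{-3/4}\ge c_*$.

For the upper bound, let $V^\eta$ be defined like $V_*$, but with the constraint $V^\eta\le\eta x^2$ on $(0,\infty)$. For $a'>a$ and $\eta>0$ we have $Q(x)\le\eta(x-a')^2+C$ on $(a',\infty)$. Therefore

$$V_n(z)\le(1+\delta)LV^\eta\big((z-a')/\sqrt L\big)+C .$$

In the slit disc of radius $r$, the function $V^\eta-\eta\Re z^2$ is dominated by the harmonic function with boundary values $0$ on the slit and $V^\eta+\eta r^2$ on the circle. By (7), this harmonic function is asymptotic to $c_\eta\Re\sqrt{-z}$ at $0$, where $c_\eta$ is an integral of the boundary values against a fixed bounded weight. As $\eta\searrow0$, $V^\eta$ decreases to a subharmonic function which dominates $V_*$ and satisfies its constraints, and so equals $V_*$. Thus $c_\eta\to c_*$. Letting $\delta,\eta\searrow0$ and $a'\searrow a$ completes the proof. $\square$

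Finally, we return to the statistic $T_n$. Put

$$\gamma_0=(1+\tau^{-2})\frac{\tanh\mu_0}{\mu_0},\qquad\sinh\mu_0=\frac1\tau .$$

Since $\mu_0>\mu$, we have $\gamma_0<\gamma$.

**Theorem 4**

*Let assumption 1 hold with $J=\mathbb R$ and $Q(x)\sim x^2/(2\tau^2)$, and let $\delta>0$. There are alternatives $F_n$ with*

$$\sup|F_n-F_0|\ge(1-\delta)\,\pi(\gamma_0\log n)^{-1/2}\sup f_0$$

*for large $n$, under which (1) continues to hold for every kernel as in section 1 and every sequence $h\to0$. The same conclusion holds for suitable $f_n\in\mathcal S(\beta,R)$ with $\|f_n-f_0\|_2\ge(1-\delta)R(\gamma_0\log n)^{-\beta/2}$. In particular, the test which rejects for $T_n/e_n>\log(1/\alpha)$ has limiting power $\alpha$ against these alternatives.*

*Proof of theorem 4.* Replace $b_n$ by the constant $n^{-1/2}$, so that $W_n=(L+y^2)/2-\log\sqrt{2\pi}$. Lemma 1 is then trivial. The proofs of lemmas 2 and 5 remain valid, except for the second relation in (19). The proof of theorem 3(ii) applies with $B\equiv1/2$, $q=0$ and equality everywhere in (22). In this case (23) gives $\mu_0$ in place of $\mu$, so that $\omega_n\sim(\gamma_0L)^{1/2}$.

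The constructions in the proofs of theorems 1 and 2 now give densities $f_n$ at the stated distances, with $\|f_n*\varphi-g_0\|_1=o(n^{-1/2})$. We can therefore couple samples from $f_n*\varphi$ and $g_0$ so that they differ in $o_P(\sqrt n)$ observations. Their empirical characteristic functions then differ by $o_P(n^{-1/2})$, uniformly on $\mathbb R$. By Parseval's equation and the triangle inequality, the two values of $(T_n/e_n)^{1/2}$ differ by $o_P(1)$. The assertion follows from (1). $\square$

*Remark 3.* By theorem 4, at a normal null the integrated square error test needs at least $n^{\gamma/\gamma_0-o(1)}$ observations to reach the radius which the $S_n$-test reaches with $n$. The proof shows the reason. The statistic $T_n$ is insensitive to a change of $o(\sqrt n)$ observations, whereas an optimal test must use the sparse counts in the tails of the sample. All our statements are first-order asymptotics in $\log n$, and they do not quantify this difference at moderate sample sizes.
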